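# On the negative part of unbiased estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacob and Thiery showed that, unless $f$ is constant, no algorithm turns arbitrary i.i.d. unbiased estimators of $\lambda\in\mathbb R$ into a nonnegative unbiased estimator of $f(\lambda)$. We determine how negative an unbiased estimator has to be. If $f\ge0$ and the inputs have mean absolute deviation at most $r$, the minimax expected negative part of the output equals $r\operatorname{Lip}(f)/2$, however many inputs are used. We also show that an obstruction survives when the sign constraint is removed: an unbiased estimator valid for all integrable inputs exists if and only if $f$ is locally Lipschitz. Both results hold for inputs in any separable Banach space. For smooth functions on the line, an explicit estimator approaches the optimal constant, and it has finite variance and finite expected cost on square integrable inputs. Finally, we characterize the functions that have signed unbiased estimators when the inputs are bounded below or have a moment of order $p>1$.

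## 1. Introduction

### 1.1. Exact inference with signed estimators

Suppose that we can simulate independent copies of a random variable $X$ with unknown mean $\lambda$, and that we need an unbiased estimator $Y$ of $f(\lambda)$. This problem arises in pseudo-marginal Monte Carlo [Beaumont (2003), Andrieu and Roberts (2009)], where $f(\lambda)$ is a value of the target density and $Y$ must be nonnegative. Jacob and Thiery (2015, Theorem 2.1) proved that, for nonconstant $f:\mathbb R\to[0,\infty)$, no algorithm achieves this for every integrable $X$.

The usual remedy is to accept negative values, run the Markov chain with $|Y|$, and reweight by the signs [Lyne et al. (2015), Quiroz et al. (2021)]. The asymptotic variance then contains the inverse square of the average sign. Writing $Y^\pm=\max(\pm Y,0)$, the average sign at a given parameter value is
$$
\frac{\mathbb E Y}{\mathbb E|Y|}=\frac{f(\lambda)}{f(\lambda)+2\,\mathbb E Y^-}.
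$$
The relevant quantity is therefore the *negative mass* $\mathbb EY^-$. The theorem of Jacob and Thiery says that it cannot vanish identically. It does not say whether the negative mass can be made uniformly small, or whether a signed unbiased estimator exists at all.

We answer both questions for every $f$. Theorem 2.1 states that, for $f\geq0$,
$$
\inf_{Y\text{ unbiased}}\ \ \sup_{\mathbb E\|X-\mathbb EX\|\le r}\ \mathbb E\,Y^-=\frac r2\operatorname{Lip}(f),\tag{1.1}
$$
where $\operatorname{Lip}(f)$ is the Lipschitz constant of $f$. A nonnegative estimator would make the left side zero, so (1.1) contains their theorem. Theorem 2.2 states that an unbiased estimator of unrestricted sign exists exactly when $f$ is locally Lipschitz. The inputs may be vectors, a case that Jacob and Thiery did not treat.

Section 1.2 reviews earlier work and Section 1.3 gives examples. Section 2 proves these two theorems, a version of (1.1) for each value of the mean, and a result on the tail of $Y^-$. Section 3 studies stronger assumptions on $f$ or on the inputs, and Section 4 discusses the scope of the results.

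### 1.2. Earlier constructions and obstructions

Most unbiased estimators of $f(\lambda)$ come from randomizing a series [McLeish (2011), Rhee and Glynn (2015)]. Polynomial approximations were used in this way by Singh (1964); see also Cesa-Bianchi, Shalev-Shwartz and Shamir (2010). Moka, Kroese and Juneja (2019) and Chopin, Crucinio and Singh (2024) use Taylor series, which require analyticity and a suitable expansion point. The multilevel method of Blanchet and Glynn (2015) requires smoothness and higher moments. These methods give sufficient conditions. To our knowledge, no necessary and sufficient condition for general integrable inputs was available, and no formula for the minimal negative mass of a general $f$.

For coin inputs and outputs, existence was settled by Keane and O'Brien (1994), and for several coins by Paes Leme and Schneider (2023). Our Lemma 2.3 adapts the Keane–O'Brien device of repeatedly subtracting a Bernstein polynomial. With coin inputs and unbounded outputs, some discontinuous functions can also be estimated [Akahira, Takeuchi and Koike (1992)].

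Our lower bounds start from the fact that a rare and remote atom can move the mean without being noticed. This idea goes back to Bahadur and Savage (1956), and Lemma 2.1(a) is the form in which Jacob and Thiery use it. The new step is to apply it repeatedly, at widely separated scales, so that the mean travels along a prescribed path. We then show that such paths are the only obstruction.

There are two precedents in other settings. Iterated oscillations measure the cost of writing a function as a difference of bounded semicontinuous functions [Rosenthal (1994), Chaatit and Rosenthal (1999)]. In hypothesis testing, Dembo and Peres (1994) found that the sets of means which can be told apart change when a moment of order $p>1$ is replaced by a first moment. Theorems 2.2 and 3.3 show a similar transition for unbiased estimation.

### 1.3. Applications

Let $X$ be an unbiased estimator of a log acceptance ratio. The Metropolis and Barker acceptance functions, $\min(1,e^x)$ and $1/(1+e^{-x})$, have Lipschitz constants $1$ and $1/4$. By (1.1), their minimax negative masses are $r/2$ and $r/8$. These values are unbounded in $r$, although both functions take values in $[0,1]$.

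The norm of a mean vector has minimax negative mass $r/2$ in every dimension. The reciprocal of a positive mean, which is needed in doubly intractable models, has a signed unbiased estimator valid for all integrable inputs. The continuous function $|x|^{1/2}$ on $\mathbb R$ has none.

## 2. Existence and negative mass of unbiased estimation schemes

### 2.1. Algorithms and signed factories

Let $\mathbb B\neq\{0\}$ be a separable real Banach space; the reader may take $\mathbb B=\mathbb R$. For a closed set $\mathcal X\subset\mathbb B$, let $\mathcal M(\mathcal X)$ be the set of Borel probability measures on $\mathcal X$, with the topology of weak convergence. Let $\mathcal M_p(\mathcal X)$ be the subset with a finite $p$th moment. For $\mu\in\mathcal M_1(\mathcal X)$ and $c\in\mathbb B$, put
$$
m(\mu)=\int z\,\mu(dz),\qquad \rho(\mu,c)=\int\|z-c\|\,\mu(dz).
$$
The point mass at $z$ is $\delta_z$, and inequalities between measures are setwise.

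We use the algorithms of Jacob and Thiery, with real outputs allowed.

**Definition 2.1.** An *algorithm* consists of Borel maps $T_n:(0,1)\times\mathcal X^n\to\{0,1\}$ and $\varphi_n:(0,1)\times\mathcal X^n\to\mathbb R$, for $n\geq1$. It receives i.i.d. inputs $X_1,X_2,\dots$ with law $\mu$ and an independent uniform variable $U$. It stops at $\tau=\inf\{n:T_n(U,X_1,\dots,X_n)=1\}$ and returns $Y=\varphi_\tau(U,X_1,\dots,X_\tau)$.

One uniform variable encodes countably many, so auxiliary randomness is freely available. We refer to an algorithm by its output $Y$.

**Definition 2.2.** An algorithm is a *signed $f$-factory over* $\mathcal P\subset\mathcal M_1(\mathcal X)$ if, for every $\mu\in\mathcal P$, it stops almost surely, $\mathbb E_\mu|Y|<\infty$ and $\mathbb E_\mu Y=f(m(\mu))$.

Throughout this section, $D\subset\mathbb B$ is a nonempty open convex set. For $f:D\to\mathbb R$, let $\operatorname{Lip}(f)\in[0,\infty]$ be its Lipschitz constant on $D$. For $0<r\le\infty$, define
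$$
\mathcal P_r=\{\mu\in\mathcal M_1(\mathbb B): m(\mu)\in D,\ \rho(\mu,m(\mu))\le r\}.
$$
A *path* is a finite or infinite sequence $x_0,x_1,\dots$ in the domain of $f$. Its *length* is $\sum_i\|x_i-x_{i-1}\|$ and its *variation* is $\sum_i|f(x_i)-f(x_{i-1})|$. A *loop* is a finite path that ends at its starting point.

### 2.2. The Lipschitz obstruction

**Theorem 2.1.** *Let $f:D\to[0,\infty)$ and $0<r<\infty$. Then*
$$
\inf_Y\sup_{\mu\in\mathcal P_r}\mathbb E_\mu Y^-=\frac r2\operatorname{Lip}(f),
$$
*where $Y$ ranges over the signed $f$-factories over $\mathcal P_r$ and $\inf\varnothing=\infty$. The value is unchanged if $Y$ must be a signed $f$-factory over $\mathcal P_\infty$, or if the supremum is restricted to finitely supported laws.*

The case $D=\mathbb R$ implies Theorem 2.1 of Jacob and Thiery. The case $D=(a,\infty)$ with $a\ge0$ and $f(x)=x$ implies their Lemma 2.1. The next theorem has no sign constraint.

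**Theorem 2.2.** *Let $f:D\to\mathbb R$ and $0<r\le\infty$. A signed $f$-factory over $\mathcal P_r$ exists if and only if $f$ is locally Lipschitz.*

For a function that is locally but not globally Lipschitz, the useful statement is one that fixes the mean. Take $D=\mathbb B$. For $r\ge\|\lambda-c\|$, define
$$
\begin{aligned}
A_Y(c,\lambda,r)&=\sup\{\mathbb E_\mu|Y|: m(\mu)=\lambda,\ \rho(\mu,c)\le r\},\\
V_f(c,\lambda,r)&=|f(c)|+\sup\{\text{variation of a finite path from $c$ to $\lambda$ of length}\le r\}.
\end{aligned}
$$
Since $\mathbb E_\mu|Y|=f(\lambda)+2\mathbb E_\mu Y^-$, minimizing $A_Y$ is the same as minimizing the worst-case negative mass.

**Theorem 2.3.** *Let $f:\mathbb B\to\mathbb R$ be locally Lipschitz and let $\eta\in(0,1)$. The following hold for signed $f$-factories over $\mathcal M_1(\mathbb B)$.*

*(a) Every $Y$ satisfies $A_Y(c,\lambda,r)\ge V_f(c,\lambda,r)$ for all $c,\lambda,r$.*

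*(b) For each $c$, some $Y$ satisfies $A_Y(c,\lambda,r)\le V_f(c,\lambda,r)+\eta$ for all $\lambda,r$.*

*(c) A single $Y$ satisfies $A_Y(c,\lambda,r)\le V_f(c,\lambda,r+\eta r+\eta)+\eta$ for all $c,\lambda,r$.*

Thus $V_f$ is the exact minimax value, and one estimator nearly attains it without knowing the location or the noise level.

For example, if $f\geq 0$ is convex and nondecreasing on $\mathbb R$, the minimax negative mass at mean $\lambda$ and mean absolute deviation at most $r$ is $f(\lambda+r/2)-f(\lambda)$. Indeed, the upward steps of a loop at $\lambda$ have total length at most $r/2$, and each starts no higher than $\lambda$ plus the sum of the earlier ones. By convexity, the loop $\lambda,\lambda+r/2,\lambda$ has the largest variation.

The last statement shows that the negative part is also heavy-tailed for some inputs.

**Theorem 2.4.** *Let $f:D\to\mathbb R$ be nonconstant, and let $Y$ be a signed $f$-factory over $\mathcal P_r$. If $\psi:[0,\infty)\to[0,\infty)$ is Borel and $\psi(t)/t\to\infty$ as $t\to\infty$, then $\mathbb E_\mu\psi(Y^-)=\infty$ for some $\mu\in\mathcal P_r$.*

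The idea of the proofs is as follows. A rare atom moves the mean from $x$ to $y$ while leaving almost every run of the algorithm unchanged. Neither $\mathbb EY^+$ nor $\mathbb EY^-$ can fall appreciably, so one of them must rise by about $|f(y)-f(x)|$. A much rarer atom then moves the mean back to $x$, and the other one must rise. In this way $\mathbb E|Y|$ accumulates the variation of any path, while the noise level grows by at most its length.

Conversely, clipping the inputs at increasing radii produces a path of means that converges to $\lambda$. The increments of $f$ along this path can be estimated with almost no excess absolute mass.

### 2.3. Proof of the lower bounds

**Lemma 2.1.** *Let $Y$ be a signed $f$-factory over $\mathcal P$, and let $\mu\in\mathcal P$.*

*(a) If $g\ge0$ is Borel and $t<\mathbb E_\mu g(Y)$, there is $\varepsilon\in(0,1)$ such that $\mathbb E_\nu g(Y)>t$ for all $\nu\in\mathcal P$ with $\nu\ge(1-\varepsilon)\mu$.*

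*(b) For every $\gamma>0$, there is $\varepsilon\in(0,1)$ such that all $\nu\in\mathcal P$ with $\nu\ge(1-\varepsilon)\mu$ satisfy*
$$
\mathbb E_\nu|Y|\ge\mathbb E_\mu|Y|+|f(m(\nu))-f(m(\mu))|-\gamma .
$$

*Proof.* We have $\nu^{\otimes n}\ge(1-\varepsilon)^n\mu^{\otimes n}$, and $g(Y)1_{\{\tau=n\}}$ is a nonnegative function of $(U,X_1,\dots,X_n)$. Summing over $n$ gives
$$
\mathbb E_\nu g(Y)\ge\mathbb E_\mu[(1-\varepsilon)^\tau g(Y)].
$$
The right side increases to $\mathbb E_\mu g(Y)$ as $\varepsilon\downarrow0$, which proves (a).

For (b), use (a) to arrange that $\mathbb E_\nu Y^\pm\ge\mathbb E_\mu Y^\pm-\gamma/2$. The identities $|Y|=Y+2Y^-$ and $|Y|=-Y+2Y^+$ then give
$$
\mathbb E_\nu|Y|-\mathbb E_\mu|Y|\ge\pm(\mathbb E_\nu Y-\mathbb E_\mu Y)-\gamma
$$
for both signs. ∎

For a law $\mu$ with mean $x$, a point $y$ and $\varepsilon\in(0,1)$, put
$$
\mu[\varepsilon,y]=(1-\varepsilon)\mu+\varepsilon\,\delta_{x+(y-x)/\varepsilon}.
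$$
This law has mean $y$. Since $\|x-c\|\le\rho(\mu,c)$, for every $c$ we have
$$
\rho(\mu[\varepsilon,y],c)\le(1-\varepsilon)\rho(\mu,c)+\varepsilon\|x-c\|+\|y-x\|\le\rho(\mu,c)+\|y-x\|.
$$
A *chain along the path* $(x_i)$ is a sequence $\mu_0=\delta_{x_0}$, $\mu_i=\mu_{i-1}[\varepsilon_i,x_i]$. Its members are finitely supported and satisfy
$$
m(\mu_i)=x_i,\qquad \rho(\mu_i,c)\le\|x_0-c\|+\sum_{j\le i}\|x_j-x_{j-1}\|\quad\text{for all }c.\tag{2.1}
$$
A chain along a loop of length at most $r$ stays in $\mathcal P_r$. To see this, take $c=x_i$ in (2.1) and note that the rest of the loop has length at least $\|x_0-x_i\|$.

Suppose that all chains along $x_0,\dots,x_k$ stay in the class over which $Y$ is a signed $f$-factory. Choose $\varepsilon_1,\dots,\varepsilon_k$ successively by Lemma 2.1(b). Since $\mathbb E_{\mu_0}|Y|\geq|f(x_0)|$, for any $\gamma>0$ we obtain a chain with
$$
\mathbb E_{\mu_k}|Y|\ge|f(x_0)|+\sum_{i=1}^k|f(x_i)-f(x_{i-1})|-\gamma.\tag{2.2}
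$$

*Proof of Theorem 2.3(a).* Apply (2.1) and (2.2) to any finite path from $c$ to $\lambda$ of length at most $r$. ∎

*Proof of the lower bound in Theorem 2.1.* We may assume $\operatorname{Lip}(f)>0$. Fix $0<L<\operatorname{Lip}(f)$ and points $x,y\in D$ with $|f(x)-f(y)|>L\|x-y\|$. When the segment $[x,y]$ is cut into equal pieces, the endpoints of some piece satisfy the same inequality. We may therefore take $h=\|x-y\|$ as small as we wish.

The loop consisting of $\lfloor r/(2h)\rfloor$ round trips from $x$ to $y$ has length at most $r$ and variation at least $L(r-2h)$. By (2.2), there is a finitely supported $\mu\in\mathcal P_r$ with mean $x$ such that
$$
2\,\mathbb E_\mu Y^-=\mathbb E_\mu|Y|-f(x)\ge L(r-2h)-\gamma.
$$
Let $\gamma\downarrow0$, $h\downarrow0$ and $L\uparrow\operatorname{Lip}(f)$. ∎

Theorems 2.2 and 2.4 require a single bad law, which we obtain as a limit.

**Lemma 2.2.** *Let $Y$ be a signed $f$-factory over $\mathcal P\subset\mathcal M_1(\mathcal X)$, and let $g\ge0$ be Borel. To every finite sequence $\mu_0,\dots,\mu_{i-1}$ in $\mathcal P$ one can attach a threshold $\bar\varepsilon_i\in(0,1)$ so that the following holds. Suppose that $(\mu_i)\subset\mathcal P$ satisfies*
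$$
\mu_i\ge(1-\bar\varepsilon_i)\mu_{i-1},\qquad \sup_i\rho(\mu_i,c)\le s<\infty,\qquad\limsup_i\mathbb E_{\mu_i}g(Y)=\infty.
$$
*Then there is $\mu_\infty\in\mathcal M_1(\mathcal X)$ with $m(\mu_\infty)=\lim_i m(\mu_i)$ and $\rho(\mu_\infty,c)\le s$, such that $\mathbb E_{\mu_\infty}g(Y)=\infty$ if $\mu_\infty\in\mathcal P$.*

*Proof.* Let $\gamma_i$ be the value of $\varepsilon$ given by Lemma 2.1(a) for $\mu_i$ and $t_i=\min\{\mathbb E_{\mu_i}g(Y),i\}-1$. Put
$$
\bar\varepsilon_l=2^{-l}\min_{i<l}\gamma_i,\qquad q_i=\prod_{l>i}(1-\bar\varepsilon_l)\ge1-2^{-i}\gamma_i.
$$
The measures $q_i\mu_i$ increase and $q_i\to1$, so their setwise limit $\mu_\infty$ is a probability measure. Monotone convergence gives $\rho(\mu_\infty,c)\le s$ and
$$
\|m(\mu_\infty)-q_im(\mu_i)\|\le\int\|z\|\,(\mu_\infty-q_i\mu_i)(dz)\to0.
$$
Finally, $\mu_\infty\ge(1-\gamma_i)\mu_i$ for every $i$. If $\mu_\infty\in\mathcal P$, it follows that $\mathbb E_{\mu_\infty}g(Y)\ge\sup_it_i=\infty$. ∎

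*Proof of necessity in Theorem 2.2.* We may assume $r<\infty$. Suppose that $Y$ is a signed $f$-factory over $\mathcal P_r$ and that $f$ is Lipschitz on no neighborhood of some $c\in D$. For every $s>0$, there are distinct $a,b\in D$ within distance $s$ of $c$ such that $|f(a)-f(b)|\ge\|a-b\|/s$.

Put $n=\lceil s/\|a-b\|\rceil$, so that $s\le n\|a-b\|\le3s$. Go from $c$ to $a$, make $n$ round trips from $a$ to $b$, and return to $c$. This loop has length at most $8s$ and variation at least $2$.

Concatenate such loops for $s=2^{-j}r/8$, $j\ge1$. The resulting path converges to $c$, has length at most $r$, and has infinite variation. Every chain along it stays in $\mathcal P_r$ and satisfies $\rho(\mu_i,c)\le r$.

Choose $\varepsilon_i$ small enough for Lemma 2.1(b) with $\gamma=2^{-i}$, and below the threshold of Lemma 2.2 with $g(y)=|y|$. Then $\mathbb E_{\mu_i}|Y|\to\infty$. The limit $\mu_\infty$ has mean $c$ and belongs to $\mathcal P_r$. Hence $\mathbb E_{\mu_\infty}|Y|=\infty$, contrary to Definition 2.2. ∎

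*Proof of Theorem 2.4.* Again assume $r<\infty$. As $D$ is connected, there is $c\in D$ such that $f$ is constant on no neighborhood of $c$. For $j\geq1$, choose $a_j\in D$ with $f(a_j)\ne f(c)$ and $\|a_j-c\|\le2^{-j-1}r$. The path $c,a_1,c,a_2,\dots$ has length at most $r$, and $f$ strictly decreases at infinitely many of its steps.

Consider such a step, from $x$ to $y$. Let $\mu$ be the current member of the chain and put $\nu_\varepsilon=\mu[\varepsilon,y]$. For $K>0$ we have $(Y^--K)^+=(Y+K)^+-Y-K$. Lemma 2.1(a) therefore gives
$$
\liminf_{\varepsilon\downarrow0}\mathbb E_{\nu_\varepsilon}(Y^--K)^+\ge\mathbb E_\mu(Y+K)^+-f(y)-K\ge f(x)-f(y)>0.
$$
Also $\psi(Y^-)\ge(Y^--K)^+\inf_{t\ge K}\psi(t)/t$. Since $K$ is arbitrary, $\mathbb E_{\nu_\varepsilon}\psi(Y^-)\to\infty$ as $\varepsilon\downarrow0$.

We can thus build a chain that respects the thresholds of Lemma 2.2 for $g(y)=\psi(y^-)$ and has $\mathbb E_{\mu_i}\psi(Y^-)\ge i$ at every decreasing step. Its limit has mean $c$, lies in $\mathcal P_r$, and is the required law. ∎

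### 2.4. Construction of optimal factories

The mean is not weakly continuous, but clipped means are. The next lemma estimates series of weakly continuous functionals with an arbitrarily small excess of absolute mass. It covers semicontinuous functionals as well, which is possible because the output may be unbounded.

**Lemma 2.3.** *Let $G,H:\mathcal M(\mathcal X)\to[0,\infty]$ be lower semicontinuous, and let $\eta>0$. There is an algorithm that, for every $\mu\in\mathcal M(\mathcal X)$, stops almost surely and satisfies*
$$
\mathbb E_\mu Y^+=G(\mu)+\eta/2,\qquad\mathbb E_\mu Y^-=H(\mu)+\eta/2.
$$
*In particular, for any countable family of continuous maps $\Delta_k:\mathcal M(\mathcal X)\to\mathbb R$, there is an algorithm such that*
$$
\mathbb E_\mu|Y|=\sum_k|\Delta_k(\mu)|+\eta,\qquad\mathbb E_\mu Y=\sum_k\Delta_k(\mu)\tag{2.3}
$$
*whenever the first sum is finite.*

*Proof.* We use the following standard fact [Parthasarathy (1967), Section II.6]. For a separable metric space $\mathcal X$, there are continuous functions $e_i:\mathcal X\to[0,1]$ such that $\iota(\mu)=(\int e_i\,d\mu)_{i\ge1}$ is a homeomorphism from $\mathcal M(\mathcal X)$ onto a subset of the compact cube $Q=[0,1]^{\mathbb N}$.

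Let $d$ metrize $Q$. Put $G_0=0$ and, for $k\geq 1$,
$$
G_k(q)=\min\Big\{k,\ \inf_\nu\big[G(\nu)+k\,d(q,\iota(\nu))\big]\Big\}.\tag{2.4}
$$
These functions are Lipschitz on $Q$ and nondecreasing in $k$. Lower semicontinuity gives $G_k(\iota(\mu))\uparrow G(\mu)$. Therefore
$$
G+\eta/2=\sum_{k\ge1}R_k\circ\iota,\qquad R_k=G_k-G_{k-1}+2^{-k-1}\eta,
$$
and each $R_k$ is continuous and strictly positive on $Q$.

Call a function on $Q$ *elementary* if it is a finite nonnegative combination of finite products of factors $q_i$ and $1-q_i$. Every nonnegative continuous function on $Q$ is a uniform limit of elementary ones. This follows by reducing to finitely many coordinates through uniform continuity and taking Bernstein polynomials.

If $R$ is continuous with minimum $b>0$, choose an elementary function within $b/4$ of $R-b/2$. Subtracting it from $R$ leaves a continuous function with values in $[b/4,3b/4]$. Repeating this step expresses $R$ as the sum of a series of elementary functions.

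An elementary function evaluated at $\iota(\mu)$ is the expectation of a nonnegative function of finitely many inputs: replace its factors by $e_i(X_l)$ or $1-e_i(X_l)$, using a new input for each factor. Enumerate all the resulting terms, and add unused arguments so that no two have the same number of arguments. We obtain Borel functions $h_n^+\ge0$, some possibly zero, with
$$
G(\mu)+\eta/2=\sum_{n\ge1}\int h_n^+\,d\mu^{\otimes n}.
$$
Construct $h_n^-$ from $H$ in the same way.

Now draw a fair sign $\sigma$ and an integer $N$ with $\mathbb P(N=n)=p_n>0$ for all $n\ge1$, independently of each other and of the inputs. Return
$$
Y=2\sigma\,h_N^\sigma(X_1,\dots,X_N)/p_N.
$$
Tonelli's theorem gives the first assertion. For the second, take $G=\sum_k\Delta_k^+$ and $H=\sum_k\Delta_k^-$. ∎

Let $\pi_t(z)=z\min(1,t/\|z\|)$, with $\pi_t(0)=0$, and define the clipped mean $m_t(\mu)=\int\pi_t\,d\mu$. Skorokhod's representation theorem and dominated convergence show that $(t,\mu)\mapsto m_t(\mu)$ is continuous on $[0,\infty)\times\mathcal M(\mathbb B)$.

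If $\mu\in\mathcal M_1(\mathbb B)$ has mean $\lambda$, then $m_t=m_t(\mu)\to\lambda$ as $t\to\infty$. The point $\pi_t(z)$ moves monotonically along the segment from $0$ to $z$. Hence, for all $t\geq0$ and $k\geq 0$,
$$
\sum_{i=1}^k\|m_{t+i}-m_{t+i-1}\|+\|\lambda-m_{t+k}\|\le\int(\|z\|-t)^+\,\mu(dz).\tag{2.5}
$$

*Proof of sufficiency in Theorem 2.2.* It is enough to treat $\mathcal P_\infty$. On $D$, define
$$
f_k(x)=f(x)\min\{1,(k\operatorname{dist}(x,\mathbb B\setminus D)-1)^+\},
$$
and put $f_k=0$ elsewhere. If $D=\mathbb B$, simply take $f_k=f$. Each $f_k$ is continuous on $\mathbb B$, so $\theta_k(\mu)=f_k(m_k(\mu))$ is continuous on $\mathcal M(\mathbb B)$.

Let $\mu$ have mean $\lambda\in D$. For all large $k$, the point $m_k(\mu)$ lies in a fixed ball around $\lambda$ on which $f$ is Lipschitz and $f_k=f$. By (2.5), $\sum_k|\theta_k(\mu)-\theta_{k-1}(\mu)|<\infty$, and $\theta_k(\mu)\to f(\lambda)$. Apply (2.3) with $\Delta_0=\theta_0$ and $\Delta_k=\theta_k-\theta_{k-1}$. ∎

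*Proof of Theorem 2.3(b) and (c).* Let $R:\mathcal M(\mathbb B)\to[0,\infty)$ be continuous, and put $x_k=m_{R(\mu)+k}(\mu)$. The preceding argument with $\theta_k=f(x_k)$ gives a signed $f$-factory over $\mathcal M_1(\mathbb B)$ such that
$$
\mathbb E_\mu|Y|=|f(x_0)|+\sum_{k\ge1}|f(x_k)-f(x_{k-1})|+\eta.
$$
Suppose that $m(\mu)=\lambda$ and $\rho(\mu,c)\le r$, and write $R=R(\mu)$. By (2.5), every path $c,x_0,\dots,x_k,\lambda$ has length at most
$$
\int\big(\|\pi_R(z)-c\|+(\|z\|-R)^+\big)\,\mu(dz).
$$
The integrand equals $\|z-c\|$ if $\|z\|\le R$. Otherwise it is at most $\|z\|+\|c\|\le\|z-c\|+2\|c\|$. Using $|f(x_0)|\le|f(c)|+|f(x_0)-f(c)|$, we conclude that
$$
\mathbb E_\mu|Y|\le V_f\big(c,\lambda,\ r+2\|c\|\,\mu(\|z\|>R)\big)+\eta.\tag{2.6}
$$

For (b), translate the inputs and $f$ so that $c=0$, and take $R=0$.

For (c), we let $R(\mu)$ be a smoothed high quantile of $\|z\|$. Put
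$$
\Phi(t,\mu)=\int\frac{1+\|z\|}{t+1+\|z\|}\,\mu(dz).
$$
As $t$ runs over $[0,\infty)$, this function decreases strictly and continuously from $1$ to $0$. For $\alpha\in(0,1)$, let $\xi(\mu,\alpha)$ be the solution of $\Phi(t,\mu)=\alpha$. Since $\Phi(t,\cdot)$ is continuous, the sets $\{\xi<t\}$ and $\{\xi>t\}$ are open, so $\xi$ is jointly continuous. The integrand exceeds $1/2$ when $\|z\|>t$, which gives
$$
\mu(\|z\|>\xi(\mu,\alpha))\le2\alpha.
$$

Set $a=\xi(\mu,1/4)$ and $R(\mu)=\xi(\mu,\eta/(4a))$. The bound $\Phi(t,\mu)\ge1/(t+1)$ gives $a\ge3$. Since $\mu(\|z\|\le a)\ge1/2$, we have $r\ge(\|c\|-a)/2$. Hence
$$
2\|c\|\,\mu(\|z\|>R)\le(a+2r)\frac\eta a\le\eta+\eta r.
$$
The functional $R$ is continuous and does not depend on $c$ or $r$, so (2.6) proves (c). ∎

*Proof of the upper bound in Theorem 2.1.* We may assume $L=\operatorname{Lip}(f)<\infty$. The formula $x\mapsto\inf_{y\in D}\{f(y)+L\|x-y\|\}$ extends $f$ to an $L$-Lipschitz function on $\mathbb B$. For this extension and $\lambda\in D$, we have $V_f(\lambda,\lambda,s)\le f(\lambda)+Ls$. Theorem 2.3(c) gives a signed $f$-factory over $\mathcal P_\infty$ such that
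$$
2\,\mathbb E_\mu Y^-\le L(r+\eta r+\eta)+\eta\qquad\text{for all }\mu\in\mathcal P_r.
$$
Let $\eta\downarrow0$. ∎

## 3. Signed factories under stronger assumptions

### 3.1. Case where $f$ is smooth

Lemma 2.3 does not control the variance. For smooth $f$ on the line, such as Barker's function, it can be replaced by an explicit scheme.

**Theorem 3.1.** *Let $f:\mathbb R\to[0,\infty)$ have bounded derivatives of orders one, two and three, and put $L=\operatorname{Lip}(f)$. For every $\eta>0$ and $n\ge1$, the estimator (3.1) below is a signed $f$-factory over $\mathcal M_1(\mathbb R)$ with*
$$
\mathbb E_\mu Y^-\le\frac{\rho(\mu,m(\mu))}2\,(L+\eta)\Big(1+\frac2n\Big)+\frac\eta2 .
$$
*If $\mu\in\mathcal M_2(\mathbb R)$, then $\mathbb E_\mu Y^2<\infty$ and $\mathbb E_\mu\tau<\infty$.*

*Proof.* We first apply the multilevel estimator of Blanchet and Glynn (2015) to clipped inputs. Let $K$ bound the three derivatives, let $g$ be $f$ or $f'$, and let $I$ be a compact interval of length $\ell$. Project fresh inputs onto $I$, and call their mean $w$.

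Let $S$ be an average of $k$ projected inputs. Let $S_j'$ and $S_j''$ be averages of two further disjoint blocks of size $k2^j$, and put
$$
\Gamma_j=g\Big(\frac{S_j'+S_j''}2\Big)-\frac{g(S_j')+g(S_j'')}2.
$$
Draw $J\ge0$ independently with probabilities $p_j\propto2^{-3j/2}$, and set $\widehat g(I)=g(S)+\Gamma_J/p_J$. Only level $J$ is simulated.

Taylor's formula gives $|\Gamma_j|\le K(S_j'-S_j'')^2/8$, and $\mathbb E(S_j'-S_j'')^4\le3\ell^4/(k2^j)^2$. The series $\sum_j\mathbb E\Gamma_j$ thus converges absolutely, and it telescopes to $g(w)-\mathbb Eg(S)$. So $\widehat g(I)$ is unbiased for $g(w)$, and
$$
\operatorname{Var}\widehat g(I)\le\frac{2K^2\ell^2}k+\frac{2K^2\ell^4}{k^2}\sum_{j\ge0}\frac{4^{-j}}{p_j}.
$$
Take $k=\lceil C(1+\ell^2)\rceil$, with $C=C(K,\eta)$ large enough to make this at most $\eta^2$. Since $\sum_j2^jp_j<\infty$, the expected number of inputs is at most $C'(1+\ell^2)$.

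We now define the factory. Let $A$ and $B$ be the minimum and maximum of $n$ pilot inputs, and put $I_t=[A-t,B+t]$. Draw another input $X$ and a uniform variable $U'$. Using fresh inputs for the two subroutines, set
$$
Z=(X-B)^+-(A-X)^+,\qquad T=U'|Z|,\qquad Y=\widehat f(I_0)+Z\,\widehat{f'}(I_T).\tag{3.1}
$$

Condition on the pilot. Let $\lambda=m(\mu)$, and let $w_t$ be the mean of an input projected onto $I_t$. Then $w_t\to\lambda$, and $w_t$ is absolutely continuous with derivative $\mathbb E[\operatorname{sgn}(Z)1_{\{|Z|>t\}}]$ almost everywhere. By Fubini's theorem,
$$
\mathbb E[Zf'(w_T)]=\mathbb E\Big[\operatorname{sgn}(Z)\int_0^{|Z|}f'(w_t)\,dt\Big]=f(\lambda)-f(w_0).
$$
Thus $Y$ is conditionally unbiased.

Still conditioning on the pilot, put $u=\mathbb E(X-B)^+$ and $v=\mathbb E(A-X)^+$. Then $\mathbb E|Z|=u+v$ and $\lambda-w_0=u-v$, so
$$
\mathbb E|Y|\le f(w_0)+\eta+(L+\eta)(u+v)\le f(\lambda)+\eta+2(L+\eta)\max(u,v).\tag{3.2}
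$$

Let $F$ be the distribution function of $\mu$ and $r=\rho(\mu,\lambda)$. Both $\int_{-\infty}^\lambda F$ and $\int_\lambda^\infty(1-F)$ equal $r/2$. Therefore
$$
u\le\frac r2+\int_{-\infty}^\lambda1_{\{B\le t\}}(1-F(t))\,dt.
$$
The average of the last integral over the pilot is $\int_{-\infty}^\lambda F^n(1-F)$. This is at most $r/(2n)$, because $nF^{n-1}(1-F)\le1$. The same argument applies to $v$, so $\max(u,v)$ has expectation at most $(r/2)(1+2/n)$. Averaging (3.2) proves integrability and the stated bound.

Finally, $|w_0|$, $|Z|$ and the lengths of $I_0$ and $I_T$ are bounded by a constant times $|A|+|B|+|X|$. This variable is square integrable when $\mu\in\mathcal M_2(\mathbb R)$. The variance and cost bounds for the subroutines then give the last assertion. ∎

### 3.2. Case where $\mathcal X=[a,\infty)$

On a half-line, a rare atom can move the mean appreciably in only one direction. Oscillating paths are no longer available, and bounded variation takes the place of the Lipschitz condition.

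**Theorem 3.2.** *A function $f:[a,\infty)\to\mathbb R$ has a signed factory over $\mathcal M_1([a,\infty))$ if and only if, for every $x>a$, it is left-continuous at $x$ and has bounded variation on $[l,x]$ for some $l\in[a,x)$.*

*Proof.* We may assume $a=0$ and $f(0)=0$.

*Necessity.* Suppose that $f$ has unbounded variation on every $[l,x]$. The same is then true on every $[l,x)$, so there is an increasing path in $[0,x)$ with infinite variation. Chains along it are supported on $[0,\infty)$ and satisfy $\rho(\mu_i,0)\le x$. Lemmas 2.1(b) and 2.2 give a law in $\mathcal M_1([0,\infty))$ with $\mathbb E|Y|=\infty$, a contradiction.

In particular, the left limit $f(x-)$ exists. Suppose that $\kappa=|f(x)-f(x-)|>0$. Starting from $\delta_x$, alternate the two operations
$$
\mu\mapsto(1-\varepsilon)\mu+\varepsilon\delta_0,\qquad\mu\mapsto\mu[\varepsilon',x].
$$
The mean moves from $x$ to $(1-\varepsilon)x$ and back. With sufficiently small weights, Lemma 2.1(b) shows that each step raises $\mathbb E|Y|$ by at least $\kappa/2$. Lemma 2.2 gives the same contradiction.

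*Sufficiency.* For each $x>0$, choose $l(x)\in[0,x)$ such that $f$ has bounded variation on $[l(x),x]$. Let $O$ be the union of the intervals $(l(x),x)$; countably many of them cover $O$. Those with $x\notin O$ are pairwise disjoint, so there are only countably many such $x$. Hence countably many intervals $(l(x),x]$ cover $(0,\infty)$. Taking successive differences, we partition $(0,\infty)$ into intervals $(l_j,u_j]$, $j\ge1$, with $f$ of bounded variation on each $[l_j,u_j]$.

The function $f1_{(l_j,u_j]}$ is left-continuous and has bounded variation. Its Jordan decomposition is $g_j-h_j$, where $g_j$ and $h_j$ are bounded, nondecreasing, left-continuous and zero on $[0,l_j]$. Put
$$
\chi_j(\mu)=\min\big\{1,\big(1-j(m_j(\mu)-u_j)\big)^+\big\},\qquad G(\mu)=\sum_j\chi_j(\mu)\sup_{t\geq0}g_j(m_t(\mu)),
$$
and define $H$ in the same way from $h_j$. Both functionals are lower semicontinuous. If $\mu$ has finite mean $\lambda$, the suprema equal $g_j(\lambda)$ and $h_j(\lambda)$.

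For such $\mu$, only finitely many terms are nonzero. This is clear if $\lambda=0$, so suppose $\lambda\in(l_i,u_i]$. Terms with $l_j\ge u_i$ vanish. Terms with $u_j\le l_i$ vanish once $m_j(\mu)\ge l_i+1/j$, which holds for all large $j$.

If $\chi_j(\mu)\ne1$, then $\lambda>u_j$ and $g_j(\lambda)=h_j(\lambda)$. Consequently $G(\mu)-H(\mu)=f(\lambda)$, and Lemma 2.3 completes the proof. ∎

### 3.3. Case where the inputs have a moment of order $p>1$

The Lipschitz requirement in Theorem 2.2 is specific to the first moment. It disappears under any higher moment, even when no bound on that moment is known.

**Theorem 3.3.** *Let $p>1$. A function $f:\mathbb R\to\mathbb R$ has a signed factory over $\mathcal M_p(\mathbb R)$ if and only if $f=g-h$ for lower semicontinuous functions $g,h:\mathbb R\to[0,\infty)$. In particular, every continuous function has one.*

*Proof. Necessity.* Let $\mu_\lambda$ be the law of $\lfloor\lambda+U\rfloor$. It has mean $\lambda$ and finite support, and its masses are continuous in $\lambda$. Given $\varepsilon>0$, we therefore have $\mu_{\lambda'}\ge(1-\varepsilon)\mu_\lambda$ for $\lambda'$ near $\lambda$. By Lemma 2.1(a), the finite functions $\lambda\mapsto\mathbb E_{\mu_\lambda}Y^\pm$ are lower semicontinuous. Their difference is $f$.

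*Sufficiency.* It is enough to treat $g$. Using envelopes as in (2.4), write $g=\sum_{j\ge1}g_j$, where $g_j\ge0$ has a finite Lipschitz constant $L_j$. Choose $t_j>0$ with $L_jt_j^{1-p}\le2^{-j}$, and put
$$
\Delta_{j,0}=g_j(m_{t_j}),\qquad\Delta_{j,k}=g_j(m_{t_j+k})-g_j(m_{t_j+k-1})\quad(k\ge1).
$$
Let $\mu\in\mathcal M_p(\mathbb R)$ have mean $\lambda$. Then $\sum_k\Delta_{j,k}(\mu)=g_j(\lambda)$. By (2.5) and the inequality $(|z|-t)^+\le t^{1-p}|z|^p$,
$$
\sum_k|\Delta_{j,k}(\mu)|\le g_j(\lambda)+2L_j\int(|z|-t_j)^+\,\mu(dz)\le g_j(\lambda)+2^{1-j}\int|z|^p\,\mu(dz).
$$
The right side is summable in $j$, so (2.3) gives a signed $g$-factory. ∎

## 4. Discussion

### 4.1. Summary of the results

The impossibility theorem of Jacob and Thiery is the zero case of the identity (1.1). The functions that can be estimated without bias, with no restriction on the sign, are as follows.

| Inputs | Necessary and sufficient condition on $f$ |
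|---|---|
| Integrable, in $\mathbb R$ or a separable Banach space | Locally Lipschitz |
| Integrable, in $[a,\infty)$ | Left-continuous, with bounded variation immediately to the left of each $x>a$ |
| Real, with a finite moment of order $p>1$ | Difference of two finite nonnegative lower semicontinuous functions |

### 4.2. Negative mass, variance and cost

The value in (1.1) does not depend on the computational budget. The lower bound allows any almost surely finite stopping time, while the number of inputs in Lemma 2.3 can have mean arbitrarily close to one. Extra simulation can reduce the negative mass at a given input law, but it cannot lower the worst case below $r\operatorname{Lip}(f)/2$.

The laws that approach this worst case have very rare and very large values. The formula therefore describes what can be guaranteed from a first-moment bound, and it does not apply to classes with a known variance bound.

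We have not determined for which $f$ the infimum in (1.1) is attained, or the least smoothness under which Theorem 3.1 remains true.
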